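\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Optimal Current Sharing under Hard Voltage Limits in DC Microgrids with Monotone Loads: Global Convergence without Leakage or Tuning Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested nonlinear controllers can keep the converter voltages of a DC microgrid within hard limits. Their large-signal certificates, however, require time-scale separation together with a permanent leakage or network-dependent conditions. This paper removes these requirements for connected RLC microgrids whose load currents are nondecreasing functions of voltage with bounded slope, a class that includes ZI-loads. We give a distributed controller in which each generator tunes one time constant from its own voltage movement. For constant loads and all positive gains, it respects the limits at all times and converges globally to a steady state with the least total current-sharing error that the limits allow. In particular, sharing is exact whenever it is feasible. The time constants converge to finite values, and one version tolerates time-varying delays and packet losses under any finite, unknown bound on the age of information. We also prove a converse. Consider any smooth, finite-dimensional controller that uses generator-terminal measurements, respects the limits, and is globally exponentially stable on every ZI microgrid. Except in the case of two equally rated generators, its sharing error exceeds a controller-independent positive floor for some strictly feasible load. In an explicit 48-volt example, one generator misses its share by more than $10\%$.
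\end{abstract}

\noindent\textbf{Keywords:} DC microgrids; distributed cooperative control; voltage containment; current sharing; adaptive integral control; communication delays; converse passivity.

\section{Introduction}
The distributed generators (DGs) of an islanded DC microgrid are expected to share the load in proportion to their ratings and to keep their voltages within a prescribed band. These objectives compete, since current can only be moved through resistive lines by voltage differences. Plug-and-play operation adds a third requirement: the controller must be designed before the lines, loads and communication rates are known. This paper asks how well current can be shared inside the band, and whether a single distributed controller can attain that performance on every network.

\subsection{Literature Review and Research Gap}
Consensus-based controllers achieve exact sharing while regulating an \emph{average} voltage \cite{Tucci,Trip,AB22}. The passivity-based designs among them need little or no knowledge of the network, but they do not confine the individual voltages. Input saturation has been included in a model-based co-design of gains and communication links \cite{NW}.

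Abdolmaleki and Bergna-Diaz \cite{AB23} replaced average regulation by hard containment. They nested a saturated local integrator inside a distributed estimator of the common loading ratio; an AC counterpart is analyzed in \cite{ASB}. Skaga, Sadabadi and Bergna-Diaz have given three certificates of global exponential stability (G.E.S.) for modifications of the DC design.
\begin{itemize}
\item The certificate of \cite{Fast}, which is our starting point, needs fast communication and a sufficiently large permanent leakage in the integrator. The accompanying simulations show sharing errors of up to $42\%$ under extreme load steps, and a limit cycle under a $2$\,ms delay. Time-varying delays and packet losses are left open.
\item The certificate of \cite{Slow} needs slow communication and the monotonicity of a network-dependent map.
\item The certificate of \cite{Third} needs a slow inner loop and tuning conditions. It uses permanent leakage, and an additional term in the input that relaxes containment.
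\end{itemize}
To our knowledge, no controller has been shown to meet both objectives on every network on which they can be met. Nor has it been determined whether the loss of sharing accuracy is a defect of particular designs or a necessary price of a network-independent G.E.S. certificate.

Our analysis draws on several earlier ideas. Agner et al.\ \cite{Agner1,Agner2} showed that decentralized anti-windup control reaches an $\ell^1$-optimal equilibrium when first-order agents with fixed targets are coupled through a static map of M-matrix type. Section~\ref{sec:eq} adapts their sign argument, and $\ell^1$ Lyapunov functions are classical for compartmental systems \cite{JS}. In our problem, the targets depend on the inputs, the coupling matrix is singular, and the coupling acts through an arbitrary RLC network and a communication layer.

Low-gain integral control of stable, input-constrained plants is treated in \cite{GLT,SP}, with a gain threshold that depends on the plant. Adapting a single common gain to avoid such a threshold is also an established idea \cite{LT,FLR}. Here each DG adapts separately, and the target may be infeasible. Finally, we use the running sums of \cite{HVD} for unreliable communication, and our converse is in the spirit of the converse passivity theorems of \cite{CH,KvdS}.

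\subsection{Contribution}
The answer depends on which of two guarantees is requested.

\begin{Remark}[Network-Independent Guarantees]\label{rem:def}
Fix a controller and a class of microgrids with constant loads. The controller is \emph{universally G.E.S.} if the closed loop has a G.E.S. equilibrium on each member of the class. It is \emph{universally convergent} if, on each member and from every admissible initial state, the voltages and currents converge.
\end{Remark}

We show that optimal sharing is compatible with the second guarantee, whereas for smooth controllers it is in general incompatible with the first. Results (i)--(iii) below concern connected RLC microgrids with nondecreasing loads of bounded slope.
\begin{enumerate}
\item[(i)] Theorem~\ref{th:opt} characterizes the steady states of least total sharing error. Its basis is that, when shares are computed from the \emph{rating-weighted} average, any DG that moves its voltage to reduce its own steady-state error also reduces the total error.
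\item[(ii)] Theorem~\ref{th:main}, the main result, gives a nested controller that is universally convergent to these optimal steady states. There is no permanent leakage and no condition on gains or time scales. One of its two outer loops tolerates any bounded age of information. For ZI-loads, no admissible input improves on its accumulated error by more than a constant (Corollary~\ref{cor:regret}).
\item[(iii)] Theorem~\ref{th:vary} treats loads that never settle. With a forgetting term, the time constants stay bounded and the mean excess error is small for slowly varying loads.
\item[(iv)] Theorem~\ref{th:floor} gives an error floor for all $C^1$ finite-dimensional controllers that use DG-terminal measurements, contain the voltages, and are universally G.E.S. on ZI microgrids. Centralized controllers are included. The only set of DGs excluded is a pair with equal ratings.
\end{enumerate}

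Section~\ref{sec:model} introduces the model and the controller. Section~\ref{sec:stab} contains the theorems and their proofs. Section~\ref{sec:case} works out a 48-volt example, and Section~\ref{sec:conc} concludes.

\section{System Modeling and Control Framework}\label{sec:model}
We write $\one$ for a vector of ones, $\mathbb I$ for an identity matrix, $\jj$ for the imaginary unit, and $\|\cdot\|$ for the $\ell^1$ norm. The function $\sgn$ acts entrywise, with $\sgn 0=0$. A locally absolutely continuous vector function $y$ satisfies $\frac{d}{dt}\|y\|=\sgn(y)^\top\dot y$ almost everywhere, because $\dot y_i=0$ almost everywhere on $\{y_i=0\}$. Differential inequalities are understood to hold almost everywhere. The symbol $\kappa$ denotes positive constants that may change from line to line.

\subsection{Dynamical Model of Microgrids}
We use the model of \cite{Fast} with a wider class of loads. There are $n\ge2$ DGs, with converter voltages $u_i$, currents $I_i$ and rated currents $c_i>0$. The line currents are $I^\cE$ and the bus voltages are $V$. The state $x=\col(I,I^\cE,V)$ obeys
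\begin{subequations}\label{plant}
\begin{align}
L^\cG\dot I&=u-\beta^\cG V-R^\cG I,\label{plantG}\\
L^\cE\dot I^\cE&=-\beta^\cE V-R^\cE I^\cE,\\
C\dot V&=\beta^{\cG\top}I+\beta^{\cE\top}I^\cE-f(V)-d .
\end{align}
\end{subequations}
The inductance, resistance and capacitance matrices are diagonal and positive definite. Row $i$ of $\beta^\cG$ is the unit vector of the bus of DG $i$, and $\beta^\cE$ is the line--bus incidence matrix. Bus $k$ draws the current $f_k(V_k)+d_k$.

\begin{assumption}[Network and Loads]\label{as:net}
The graph of buses and lines is connected. Each $f_k$ is $C^1$ on $\R$, with $0\le f_k'\le G_{\max}$ for some finite $G_{\max}$. The signal $d$ is locally absolutely continuous.
\end{assumption}

Assumption~\ref{as:net} is in force throughout. ZI-loads correspond to $f_k(V_k)=G_kV_k$ with $G_k\ge0$. Buses without a DG or without a load are allowed. We say that the loads are \emph{constant} if $d$ is constant.

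\subsection{Nested Control Framework}
Let $V_{\min}<V_{\max}$ and $\cU=[V_{\min},V_{\max}]^n$. The objectives posed in \cite{Fast} are
\begin{equation}\label{obj}
u(t)\in\cU\quad\forall t\ge0,\qquad\quad
\lim_{t\to\infty}\big(I_i(t)/c_i-I_l(t)/c_l\big)=0\quad\forall i,l .
\end{equation}
Since they can be incompatible, we also need to measure imperfect sharing. Define
\begin{equation}\label{err}
\lambda^*(I)=\frac{\one^\top I}{\one^\top c},\qquad e(I)=c\,\lambda^*(I)-I,\qquad E(I)=\|e(I)\| .
\end{equation}
The entry $e_i$ is the amount by which DG $i$ falls short of its proportional share of the total current, and $\one^\top e=0$. We call $E$ the \emph{total sharing error}. It is twice the current that would have to be reassigned to make the sharing exact. The second objective in \eqref{obj} is equivalent to $E(I(t))\to0$.

\subsection{Primary Inner-Loop Controller}
The outer loop supplies DG $i$ with an estimate $\lambda_i$ of $\lambda^*(I)$, and hence with an estimated error $\hat e_i=c_i\lambda_i-I_i$. With $\sat$ denoting projection onto $[V_{\min},V_{\max}]$, the inner loop is
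\begin{subequations}\label{inner}
\begin{align}
\tau_i\dot u_i&=\sat(u_i+K_i\hat e_i)-u_i, & u_i(0)&\in[V_{\min},V_{\max}],\label{inneru}\\
\dot\tau_i&=\eta_i|\dot u_i|-\sigma(\tau_i-\tau_i^0), & \tau_i(0)&\ge\tau_i^0 .\label{innertau}
\end{align}
\end{subequations}
The parameters $K_i,\eta_i,\tau_i^0>0$ are arbitrary, and $\sigma\ge0$ is a forgetting rate.

Equation \eqref{inneru} is the classical automatic-reset form of a saturating integrator. It reduces to $\tau_i\dot u_i=K_i\hat e_i$ when the saturation is inactive. For $\sigma=0$, equation \eqref{innertau} increases the time constant in proportion to the distance traveled by the local voltage. No differentiation is needed, since $\dot u_i$ is given by \eqref{inneru}.

\subsection{Secondary Outer-Loop Controller}
Either of the following two outer loops may be used.

\paragraph{Outer loop A (ideal links).}
Let $\cL$ be the Laplacian of a connected undirected communication graph. For arbitrary positive diagonal matrices $\tau_p,\tau_d$, any $k\ge0$ and any initial state, set
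\begin{equation}\label{outerA}
\tau_p\dot\lambda=I-\diag(c)\lambda-\cL\zeta-k\cL\lambda,\qquad \tau_d\dot\zeta=\cL\lambda .
\end{equation}
This is the outer loop of \cite{AB23,Fast} with one change: the term $I_i/c_i-\lambda_i$ has been multiplied by $c_i$. It therefore estimates $\lambda^*(I)$ instead of the plain average of the ratios $I_i/c_i$.

\paragraph{Outer loop B (delays and packet losses).}
Consider a strongly connected directed graph without self-loops. Let $a_{il}>0$ if DG $l$ transmits to DG $i$, and $a_{il}=0$ otherwise. Each DG knows its outgoing weight $a_l^{\rm out}=\sum_i a_{il}$. It broadcasts two counters $\zeta_l$ and $\xi_l$, both started at zero. Let $h_{il}(t)$ be the time at which the newest packet that $i$ has received from $l$ was sent, with $h_{il}(t)=0$ before the first packet. Set
\begin{subequations}\label{outerB}
\begin{align}
\dot\zeta_i=y_i&=I_i-a_i^{\rm out}\zeta_i+\sum_l a_{il}\,\zeta_l(h_{il}(t)),\label{outerBy}\\
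\dot\xi_i=w_i&=c_i-a_i^{\rm out}\xi_i+\sum_l a_{il}\,\xi_l(h_{il}(t)),\qquad\quad \lambda_i=y_i/w_i .
\end{align}
\end{subequations}
This is a continuous-time tracking version of running-sum ratio consensus \cite{HVD}. As in that scheme, the counters themselves grow with time.

\begin{assumption}[Bounded Age of Information]\label{as:age}
When outer loop B is used, each $h_{il}$ is nondecreasing and right-continuous, and $\max\{0,t-T\}\le h_{il}(t)\le t$ for some finite $T$.
\end{assumption}

This assumption is also in force throughout. It covers asynchronous sampling, time-varying delays, packet losses and link outages of bounded duration. The controller does not know $T$.

\subsection{Closed-Loop DC Microgrid Dynamics}
The closed loop consists of \eqref{plant}, \eqref{inner}, and either \eqref{outerA} or \eqref{outerB}. The signals $w_i$ do not depend on the electrical state, and Lemma~\ref{lem:track} below shows that they are bounded away from zero. The right-hand side is thus causal and locally Lipschitz in the state, and Picard iteration gives a unique local solution.

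Equation \eqref{innertau} keeps $\tau_i\ge\tau_i^0$, and \eqref{inneru} moves $u_i$ toward a point of $[V_{\min},V_{\max}]$. Hence
\begin{equation}\label{contain}
u(t)\in\cU,\qquad |\dot u_i|\le (V_{\max}-V_{\min})/\tau_i^0 .
\end{equation}
The other equations have linear growth, so the solution exists for all $t\ge0$. In particular, \emph{voltage containment always holds}. Moreover, $\sat(u_i+K_i\hat e_i)-u_i$ lies between $0$ and $K_i\hat e_i$, so
\begin{equation}\label{sector}
\dot u_i\ne0\ \Rightarrow\ \dot u_i\hat e_i>0,\qquad\quad |\dot u_i|\le K_i|\hat e_i|/\tau_i .
\end{equation}

\section{System Steady State and Stability Assessment}\label{sec:stab}
We first identify the optimal steady states. We then bound the distance from steady state in terms of the past movement of the voltages, and combine the two steps to prove convergence. The converse follows in Section~\ref{sec:floor}.

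\subsection{Equilibrium Analysis}\label{sec:eq}
Let $B=\col(\beta^\cG,\beta^\cE)$, $R=\diag(R^\cG,R^\cE)$ and $L=\diag(L^\cG,L^\cE)$. By connectivity, $B$ has full column rank.

\begin{Lemma}[Sign Structure of the Sharing Error]\label{lem:sign}
For each constant pair $(u,d)$, system \eqref{plant} has a unique steady state $\bar x(u,d)$. This map is $C^1$ with bounded derivative. Put $\bar e(u,d)=e(\bar I(u,d))$ and $M=-\partial\bar e/\partial u$. There are constants $m,\bar m>0$ such that, for all $(u,d)$,
\begin{equation}\label{Mprop}
\one^\top M=0,\qquad M_{il}\le-m\quad(i\ne l),\qquad M_{ll}\le\bar m .
\end{equation}
\end{Lemma}

\begin{proof}
Write $D_\cG=(R^\cG)^{-1}$. Eliminating the currents at steady state gives
\[
B^\top R^{-1}BV+f(V)=\beta^{\cG\top}D_\cG u-d .
\]
The left side is the gradient of a strongly convex $C^2$ function, so there is a unique solution and it is $C^1$ in $(u,d)$.

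Let $G=\diag(f_k'(V_k))$. The matrix $B^\top R^{-1}B+G$ is positive definite and irreducible, with nonpositive off-diagonal entries. The inverse $Z$ of such a matrix is entrywise positive \cite[Ch.~6]{BP}. Therefore
\[
Y=\partial\bar I/\partial u=D_\cG-D_\cG\beta^\cG Z\beta^{\cG\top}D_\cG
\]
is symmetric with strictly negative off-diagonal entries. From $B^\top R^{-1}B\one=\beta^{\cG\top}D_\cG\one$ we obtain $Y\one=D_\cG\beta^\cG ZG\one\ge0$. By \eqref{err},
\[
M_{il}=Y_{il}-\frac{c_i}{\one^\top c}\,(Y\one)_l .
\]
Hence $\one^\top M=0$ and $M_{il}<0$ for $i\ne l$. All derivatives of $\bar x$ are continuous functions of $G$, whose diagonal entries range over the compact interval $[0,G_{\max}]$. This gives the uniform bounds.
\end{proof}

Let $M$ be any matrix satisfying \eqref{Mprop}, and let $s\in[-1,1]^n$. The zero column sums give
\[
(M^\top s)_l=\sum_{i\ne l}|M_{il}|\,(s_l-s_i).
\]
It follows that $|(M^\top s)_l|\le2\bar m$, and that whenever $|s_l|=1$,
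\begin{equation}\label{key}
s_l(M^\top s)_l\ge0,\qquad\quad s_l(M^\top s)_l\ge2m\ \text{ if $s_i=-s_l$ for some $i$.}
\end{equation}

Define the steady-state error and its least admissible value by
\[
\Phi(u,d)=\|\bar e(u,d)\|,\qquad E^*(d)=\min_{u\in\cU}\Phi(u,d).
\]
Exact sharing is \emph{feasible} if $E^*=0$. It is \emph{strictly feasible} if $\Phi$ vanishes at an interior point of $\cU$. Both $\bar e$ and $\Phi$ are $2\bar m$-Lipschitz in $u$. Let $\ell$ be a Lipschitz constant of $\bar e$ in $d$; it also serves for $\Phi$ and $E^*$. We omit the argument $d$ when it is fixed.

Call $u\in\cU$ \emph{balanced} if, for every $i$,
\begin{equation}\label{bal}
\bar e_i(u)>0\ \Rightarrow\ u_i=V_{\max},\qquad\quad \bar e_i(u)<0\ \Rightarrow\ u_i=V_{\min}.
\end{equation}
At a balanced point, every DG that is not at a limit carries exactly its share. Put $\rho_i(u)=|\bar e_i(u)|$ if DG $i$ violates \eqref{bal}, and $\rho_i(u)=0$ otherwise.

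\begin{Theorem}[Optimal Steady States]\label{th:opt}
Fix $d$. A point of $\cU$ minimizes $\Phi$ if and only if it is balanced. If $E^*>0$, the minimizer is unique. Moreover,
\begin{equation}\label{gap}
\Phi(u)-E^*\le2\sum_i\rho_i(u)\qquad\forall u\in\cU .
\end{equation}
\end{Theorem}

\begin{proof}
Take $u,u'\in\cU$ and put $\Delta u=u'-u$. Then $\bar e(u')=\bar e(u)-\hat M\Delta u$, where $\hat M$ is the average of $M$ over the segment and satisfies \eqref{Mprop}. Let $s_i=\sgn\Delta u_i$ if $\Delta u_i\ne0$, and $s_i=-\sgn\bar e_i(u)$ otherwise. We have $-s_i\bar e_i(u)=|\bar e_i(u)|$ unless $\Delta u_i\,\bar e_i(u)>0$, and in that case DG $i$ violates \eqref{bal}. Hence
\[
\Phi(u')\ge-s^\top\bar e(u')\ge\Phi(u)-2\sum_i\rho_i(u)+\sum_l|\Delta u_l|\,s_l(\hat M^\top s)_l .
\]
The last sum is nonnegative by \eqref{key}. This proves \eqref{gap} and shows that balanced points are minimizers.

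If $u$ is balanced and $\Phi(u)>0$, then $\bar e(u)$ has entries of both signs, and so does $s$. By \eqref{key}, $\Phi(u')\ge\Phi(u)+2m\|\Delta u\|$. Thus no other point is a minimizer.

Finally, suppose that DG $l$ violates \eqref{bal} at $u$. Move $u_l$ alone, at unit speed, in the direction $\sgn\bar e_l$. For a short time $u$ stays in $\cU$ and $\bar e_l$ keeps its sign. Since $\one^\top\bar e=0$, some other entry has the opposite sign. Applying \eqref{key} with $s=\sgn\bar e$ gives $\dot\Phi=-s^\top M\dot u\le-2m$, so $u$ is not a minimizer.
\end{proof}

\begin{Remark}[Role of the Rating Weights]
The sign pattern \eqref{Mprop} can fail for the plain average used in \cite{AB23,Fast}. Suppose that $c_1>c_2$ and that raising $u_1$ mainly transfers current from DG 2 to DG 1. The plain average of the ratios then falls, and so does the target of a remote third DG. The rating-weighted average cannot fall, because it is proportional to the total load current.
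\end{Remark}

\subsection{Electrical and Communication Transients}
The next two lemmas take the place of a time-scale assumption.

\begin{Lemma}[Tracking by the Outer Loop]\label{lem:track}
For either outer loop there are $\alpha_1,\gamma_1>0$ such that, for every locally absolutely continuous input $I$,
\begin{equation}\label{track}
\|\lambda(t)-\lambda^*(I(t))\one\|\le\kappa_0e^{-\alpha_1t}+\gamma_1\int_0^te^{-\alpha_1(t-r)}\|\dot I(r)\|\,dr ,
\end{equation}
where $\kappa_0$ depends only on the outer loop, its initial state and $I(0)$. For outer loop B, the signals $w_i$ are bounded below by a positive constant.
\end{Lemma}

\begin{proof}
\emph{Outer loop A.} The quantity $\one^\top\tau_d\zeta$ is conserved. On each of its level sets and for frozen $I$, there is exactly one equilibrium. It is given by $\lambda=\lambda^*(I)\one$ and $\cL\zeta=-e(I)$, and is affine in $I$. The deviation $(\tilde\lambda,\tilde\zeta)$ from it satisfies $\one^\top\tau_d\tilde\zeta=0$. It obeys the homogeneous version of \eqref{outerA} with a forcing term linear in $\dot I$.

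Without forcing, the function $\frac12\tilde\lambda^\top\tau_p\tilde\lambda+\frac12\tilde\zeta^\top\tau_d\tilde\zeta$ has derivative $-\tilde\lambda^\top(\diag(c)+k\cL)\tilde\lambda$. If $\tilde\lambda\equiv0$, then $\cL\tilde\zeta=0$ and so $\tilde\zeta=0$. By LaSalle's principle and linearity, the homogeneous system is exponentially stable on this subspace. Variation of constants gives \eqref{track}.

\emph{Outer loop B.} We represent the step responses of the deterministic system \eqref{outerBy} by an auxiliary random walk. A token is placed at DG $k$ at time $r\ge0$. While at DG $l$, it departs toward DG $i$ at exponential rate $a_{il}$. If it departs at time $t'$, it arrives at the first time $t$ with $h_{il}(t)\ge t'$. By Assumption~\ref{as:age}, this time lies in $[t',t'+T]$.

Let $P_{ik}(t,r)$ be the probability that the token is at DG $i$ at time $t$, with $P(t,r)=0$ for $t<r$. Counting expected departures and arrivals gives, for $t\ge r$,
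\[
P_{ik}(t,r)=\delta_{ik}-a_i^{\rm out}\int_0^tP_{ik}(t',r)\,dt'+\sum_la_{il}\int_0^{h_{il}(t)}P_{lk}(t',r)\,dt' .
\]
Thus column $k$ of $P(\cdot,r)$ is the response of $y$ to a unit step in $I_k$ at time $r$. By linearity and uniqueness of solutions,
\begin{equation}\label{super}
y(t)=P(t,0)I(0)+\int_0^tP(t,r)\dot I(r)\,dr,\qquad w(t)=P(t,0)c .
\end{equation}

Let $H=n(T+1)$. Whatever its history, the token is at any prescribed DG after a further time $H$ with probability at least
\[
p_0=\Big(\min_{a_{il}>0}\frac{a_{il}}{a_l^{\rm out}}\big(1-e^{-a_l^{\rm out}}\big)\Big)^{n-1}\exp\big(-H\max_la_l^{\rm out}\big)>0 .
\]
Indeed, it can finish its present transit, follow a path of at most $n-1$ links with each departure taking less than one time unit, and then remain where it is. Therefore $w_i(t)\ge p_0\one^\top c$ for $t\ge H$. For $t\le H$ we have $w_i(t)\ge c_iP_{ii}(t,0)\ge c_ie^{-a_i^{\rm out}H}$. This proves the lower bound on $w_i$.

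Now run two tokens, started at $(k,r)$ and $(k',0)$, independently. Merge them at the first of the times $r+H,r+2H,\dots$ at which both are at DG 1. Since the departure clocks are memoryless, merging does not change the law of either token. Hence
\[
|P_{ik}(t,r)-P_{ik'}(t,0)|\le(1-p_0^2)^{\lfloor(t-r)/H\rfloor}.
\]
The number $w_i(t)/\one^\top c$ is a convex combination of the $P_{ik'}(t,0)$. The same bound therefore holds for $N_{ik}(t,r)=P_{ik}(t,r)-w_i(t)/\one^\top c$. By \eqref{super},
\[
y(t)-\lambda^*(I(t))\,w(t)=N(t,0)I(0)+\int_0^tN(t,r)\dot I(r)\,dr .
\]
Dividing row $i$ by $w_i(t)$ gives \eqref{track}.
\end{proof}

Along a trajectory, write $\tilde x(t)=x(t)-\bar x(u(t),d(t))$ and $\bar e(t)=\bar e(u(t),d(t))$.

\begin{Lemma}[Distance from Steady State]\label{lem:lag}
There are $\alpha,\gamma>0$, depending only on the microgrid and the outer loop, such that every closed-loop solution satisfies
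\begin{equation}\label{dom}
\max\big\{\|\tilde x\|,\ \|\lambda-\lambda^*(I)\one\|,\ \|e(I)-\bar e\|,\ \|\hat e-\bar e\|\big\}\le z ,
\end{equation}
where
\begin{equation}\label{zdyn}
\dot z=-\alpha z+\gamma\big(\|\dot u\|+\|\dot d\|\big).
\end{equation}
The value $z(0)$ depends in addition on the initial state and on $d(0)$.
\end{Lemma}

\begin{proof}
Let $J=\col(I,I^\cE)$. Subtracting the steady-state equations from \eqref{plant} gives
\[
L\dot J=-B\tilde V-R\tilde J,\qquad C\dot V=B^\top\tilde J-G(t)\tilde V ,
\]
where the diagonal matrix $G(t)$ contains secant slopes of $f$, all in $[0,G_{\max}]$. Write this as $\dot x=A(t)\tilde x$. In particular, $\|\dot I\|\le\kappa\|\tilde x\|$.

Consider the quadratic form $\frac12\tilde J^\top L\tilde J+\frac12\tilde V^\top C\tilde V+\epsilon\tilde J^\top LB\tilde V$. Along $\dot{\tilde x}=A(t)\tilde x$, its derivative is at most
\[
-\tilde J^\top R\tilde J-\epsilon\|B\tilde V\|_2^2+\epsilon\kappa\big(\|\tilde J\|_2\|\tilde V\|_2+\|\tilde J\|_2^2\big).
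\]
Since $B$ has full column rank, for small $\epsilon>0$ the form is positive definite and this bound is negative definite. The transition matrix of $A(t)$ thus decays at a rate $\alpha_2>0$, uniformly in $G(\cdot)$. The actual deviation obeys $\dot{\tilde x}=A(t)\tilde x-\frac{d}{dt}\bar x(u,d)$. By Lemma~\ref{lem:sign},
\[
\|\tilde x(t)\|\le\kappa e^{-\alpha_2t}\|\tilde x(0)\|+\kappa\int_0^te^{-\alpha_2(t-r)}\big(\|\dot u\|+\|\dot d\|\big)\,dr .
\]

Insert this into \eqref{track} using $\|\dot I\|\le\kappa\|\tilde x\|$, and put $\alpha=\frac12\min\{\alpha_1,\alpha_2\}$. The convolution of the two exponential kernels is at most $te^{-2\alpha t}\le e^{-\alpha t}/\alpha$. This bounds the first two quantities in \eqref{dom}. The other two follow, after enlarging $\gamma$ and $z(0)$, from $e(I)-\bar e=e(\tilde I)$ and $\hat e-e(I)=\diag(c)(\lambda-\lambda^*(I)\one)$.
\end{proof}

\subsection{Stability Analysis}

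\begin{Theorem}[Global Convergence to Optimal Sharing]\label{th:main}
Let Assumptions~\ref{as:net} and~\ref{as:age} hold, let the loads be constant, and let $\sigma=0$. Use either outer loop, any $K_i,\eta_i,\tau_i^0>0$, and any initial electrical state. Then the following hold.
\begin{enumerate}
\item[(i)] $u(t)\in\cU$ for all $t\ge0$.
\item[(ii)] The signals $u$, $x$, $\lambda$ and $\tau_1,\dots,\tau_n$ converge to finite limits. The limit of $u$ is balanced, and
\[
\lim_{t\to\infty}E(I(t))=E^*,\qquad\int_0^\infty\big|E(I(t))-E^*\big|\,dt<\infty .
\]
In particular, both objectives in \eqref{obj} are met whenever exact sharing is feasible.
\item[(iii)] There is a constant $\theta$, depending only on the microgrid and the outer loop, with the following property. If $\tau_i\ge\theta K_i$ for all $i$ at some time, then the convergence in (ii) is exponential. This also holds for fixed time constants, that is, with all $\eta_i=0$.
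\end{enumerate}
\end{Theorem}

The idea of the proof is that a DG increases $\Phi$ only when a transient gives its estimated error the wrong sign. For a DG with a large time constant, this effect is absorbed by the decay of the transient. A DG with a small time constant can only travel a bounded distance before its time constant becomes large.

\begin{proof}
Part (i) is \eqref{contain}. Steps 1--3 allow $\sigma\ge0$ and time-varying $d$, since they are used again in Theorem~\ref{th:vary}. Put
\[
\theta=\frac{4\gamma(m+\bar m)}{m\alpha},\qquad \mathcal F(t)=\{l:\tau_l(t)<\theta K_l\},\qquad W=\Phi(u,d)-E^*(d)+\frac m\gamma z\ \ge0 .
\]

\emph{Step 1: a dissipation inequality.} With $s=\sgn\bar e$,
\[
\dot\Phi\le-\sum_l(M^\top s)_l\,\dot u_l+\ell\|\dot d\| .
\]
Suppose that $\dot u_l\bar e_l>0$. Then $s_l=\sgn\dot u_l$, and some $s_i$ equals $-s_l$ because $\one^\top\bar e=0$. By \eqref{key}, DG $l$ contributes at most $-2m|\dot u_l|$.

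Let $\mathcal S$ be the set of the remaining DGs with $\dot u_l\neq0$. Each of them contributes at most $2\bar m|\dot u_l|$. For $l\in\mathcal S$, \eqref{sector} gives $\hat e_l\bar e_l\le0$, so $|\hat e_l|\le|\hat e_l-\bar e_l|$. Using \eqref{sector} again, together with \eqref{dom},
\[
\sum_{l\in\mathcal S\setminus\mathcal F}|\dot u_l|\le\frac{\|\hat e-\bar e\|}{\theta}\le\frac z\theta .
\]
Consequently,
\[
\dot\Phi\le-2m\|\dot u\|+2(m+\bar m)\Big(\frac z\theta+\sum_{l\in\mathcal F}|\dot u_l|\Big)+\ell\|\dot d\| .
\]
By \eqref{zdyn}, the choice of $\theta$, and $|\frac{d}{dt}E^*(d)|\le\ell\|\dot d\|$, we obtain
\begin{equation}\label{diss}
\dot W\le-m\|\dot u\|-\frac{m\alpha}{2\gamma}z+2(m+\bar m)\sum_{l\in\mathcal F}|\dot u_l|+(2\ell+m)\|\dot d\| .
\end{equation}

\emph{Step 2: the distance traveled with a small time constant.} The function $\min\{\tau_l,\theta K_l\}$ takes values in $(0,\theta K_l]$. Its derivative vanishes almost everywhere on $\{t:l\notin\mathcal F(t)\}$. By \eqref{innertau}, it is at least $\eta_l|\dot u_l|-\sigma\theta K_l$ on the complement. Hence, for $0\le t_1\le t_2$,
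\[
\int_{t_1}^{t_2}\sum_{l\in\mathcal F}|\dot u_l|\,dt\le\big(1+\sigma(t_2-t_1)\big)\,\theta\sum_l\frac{K_l}{\eta_l} .
\]
Integrating \eqref{diss} and using $W\ge0$ gives
\begin{equation}\label{window}
\int_{t_1}^{t_2}\big(\|\dot u\|+z\big)\,dt\le\kappa\Big(W(t_1)+1+\sigma(t_2-t_1)+\int_{t_1}^{t_2}\|\dot d\|\,dt\Big),
\end{equation}
with $\kappa$ independent of $\sigma$, $d$, $t_1$ and $t_2$.

\emph{Step 3: small movement implies near-optimality.} Let $u_i^+=\sat(u_i+K_i\hat e_i)$ and $p_i=u_i^+-u_i=\tau_i\dot u_i$. The number
\[
g_i=\hat e_i-p_i/K_i=(u_i+K_i\hat e_i-u_i^+)/K_i
\]
is positive only if $u_i^+=V_{\max}$, and negative only if $u_i^+=V_{\min}$. It follows that $\rho_i(u^+)\le|\bar e_i(u^+)-g_i|$. With $K_{\min}=\min_iK_i$, this gives
\[
\sum_i\rho_i(u^+)\le2\bar m\|p\|+z+\|p\|/K_{\min} .
\]
Apply \eqref{gap} at $u^+$, and use $\Phi(u)\le\Phi(u^+)+2\bar m\|p\|$ and $|E(I)-\Phi(u)|\le z$. The result is
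\begin{equation}\label{resid}
\max\big\{\Phi-E^*,\ |E(I)-E^*|\big\}\le\Big(6\bar m+\frac2{K_{\min}}\Big)\sum_i\tau_i|\dot u_i|+3z .
\end{equation}

\emph{Step 4: proof of (ii).} Let $\sigma=0$ and $\dot d=0$. By \eqref{window}, $\dot u$ and $z$ are integrable on $[0,\infty)$. Thus $u$ converges to some $u_\infty\in\cU$, and each $\tau_i$ converges to a finite limit by \eqref{innertau}. By \eqref{zdyn}, $\dot z$ is also integrable, so $z\to0$. Then \eqref{dom} gives $x\to\bar x(u_\infty)$ and $\lambda\to\lambda^*(\bar I(u_\infty))\one$.

Since the $\tau_i$ are bounded, \eqref{resid} shows that $|E(I)-E^*|$ is integrable. Its limit $\Phi(u_\infty)-E^*$ must therefore be zero, and $u_\infty$ is balanced by Theorem~\ref{th:opt}.

\emph{Step 5: proof of (iii).} The $\tau_i$ are nondecreasing, so once $\mathcal F$ is empty it remains empty. They are also bounded, by Step 4 or because they are fixed. Hence \eqref{resid} gives $W\le\kappa(\|\dot u\|+z)$, and \eqref{diss} shows that $W$ decays exponentially. Inequality \eqref{diss} also gives $\int_t^\infty\|\dot u\|\,dr\le W(t)/m$, while $z\le\gamma W/m$. So $u$ and the $\tau_i$ converge exponentially, and by \eqref{dom} so do $x$ and $\lambda$. Finally, $W\to0$ gives $\Phi(u_\infty)=E^*$.
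\end{proof}

Part (ii) does not require any $\tau_i$ to reach the threshold $\theta K_i$. For ZI-loads, the optimality extends from steady states to arbitrary inputs, including inputs computed with full knowledge of the network.

\begin{Corollary}[Optimality among All Admissible Inputs]\label{cor:regret}
In the setting of Theorem~\ref{th:main}, suppose that the loads are ZI-loads. Let $I'$ be the DG currents produced from the same initial state by any measurable input $u'$ with values in $\cU$. There is a constant $\kappa$, independent of $u'$ and $t$, such that
\[
\int_0^tE(I)\,dr\le\int_0^tE(I')\,dr+\kappa\qquad\forall t\ge0 .
\]
If any input achieves \eqref{obj}, then the controller achieves \eqref{obj}.
\end{Corollary}

\begin{proof}
The map $\bar x$ is now affine, and the matrix $A$ in the proof of Lemma~\ref{lem:lag} is constant and Hurwitz. The solution of $\dot x'=A(x'-\bar x(u'))$ is therefore bounded, uniformly in $u'$. Let $\langle\cdot\rangle$ denote the average over $[0,t]$. Then $\langle u'\rangle\in\cU$ and
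\[
\langle x'\rangle-\bar x(\langle u'\rangle)=A^{-1}\big(x'(t)-x'(0)\big)/t .
\]
Since $E$ is convex and Lipschitz, $\langle E(I')\rangle\ge E(\langle I'\rangle)\ge E^*-\kappa/t$. Together with Theorem~\ref{th:main}(ii), this proves the inequality. It also shows that $E(I')\to0$ forces $E^*=0$.
\end{proof}

If the loads keep changing, then with $\sigma=0$ the time constants can grow without bound. A positive forgetting rate prevents this.

\begin{Theorem}[Persistently Varying Loads]\label{th:vary}
Let Assumptions~\ref{as:net} and~\ref{as:age} hold. Use either outer loop, any $K_i,\eta_i,\tau_i^0>0$, and $0<\sigma\le1$. Suppose that $D=\sup_{t\ge0}\int_t^{t+1/\sigma}\|\dot d\|\,dr$ is finite. Then, for all $t\ge0$, we have $u(t)\in\cU$ and
\[
\tau_i(t)\le\kappa(1+D),\qquad\quad \sigma\int_t^{t+1/\sigma}\big|E(I)-E^*(d)\big|\,dr\le\kappa\,\sigma(1+D)^2 .
\]
The constant $\kappa$ is independent of $\sigma$ and $t$, and depends on $d$ only through $d(0)$.
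\end{Theorem}

\begin{proof}
The variation of $d$ on each interval of unit length is at most $D$, and $\dot u$ is bounded by \eqref{contain}. So \eqref{zdyn} gives $z\le\kappa(1+D)$. Also $\Phi-E^*\le2\bar mn(V_{\max}-V_{\min})$, and hence $W\le\kappa(1+D)$ at all times. By \eqref{window}, the integral of $\|\dot u\|+z$ over any interval of length at most $1/\sigma$ is at most $\kappa(1+D)$. Splitting $[0,t]$ into such intervals gives
\[
\tau_i(t)\le\tau_i(0)+\eta_i\int_0^te^{-\sigma(t-r)}|\dot u_i|\,dr\le\tau_i(0)+\frac{\eta_i\kappa(1+D)}{1-e^{-1}} .
\]
Integrating \eqref{resid} over $[t,t+1/\sigma]$ gives the second bound.
\end{proof}

For example, if $\|\dot d\|=O(\sigma)$, then the time constants are bounded uniformly in $\sigma$ and the mean excess error is $O(\sigma)$.

\subsection{The Price of Network-Independent Exponential Stability}\label{sec:floor}
Fix the DG data $(c,R^\cG,L^\cG)$. Let $\mathfrak M$ be the class of connected microgrids \eqref{plant} with these DGs, with DG $i$ at bus $i$, and with constant ZI-loads satisfying $G_k>0$. The lines, capacitances and additional buses are arbitrary, and the constant currents $d_k$ may have either sign. Write $V^\cG=\beta^\cG V$ for the terminal voltages, and consider controllers
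\begin{equation}\label{general}
\dot q=F(q,I,V^\cG),\qquad u=U(q,I,V^\cG),
\end{equation}
with a finite-dimensional state $q$. They may be centralized and may use the DG data. A conserved linear quantity, such as $\one^\top\tau_d\zeta$ in \eqref{outerA}, is removed by taking $q$ to be a coordinate on one of its level sets.

With $\chi=\col(q,I)$, write \eqref{general} and \eqref{plantG} together as $\dot\chi=\mathcal D(\chi,V^\cG)$. An \emph{operating point} is a zero of $\mathcal D$. A \emph{variation} at an operating point is a real vector $(\delta\chi,\delta V)$ in the kernel of the derivative of $\mathcal D$ there. We write $\delta I$ for the current component of $\delta\chi$. Neither notion involves the network.

Converse passivity theorems \cite{CH,KvdS} test a system against all passive environments. The class $\mathfrak M$ is smaller, as it contains no transformers, gyrators or series capacitors. The next lemma shows that three additional buses suffice for our purpose.

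\begin{Lemma}[A Destabilizing Microgrid]\label{lem:dest}
Suppose that $\mathcal D$ is $C^1$ near an operating point that has a variation with $\delta V^\top\delta I>0$. Then some microgrid in $\mathfrak M$ with $n+3$ buses has a closed-loop equilibrium at this operating point whose Jacobian is singular or has an eigenvalue with positive real part.
\end{Lemma}

\begin{proof}
\emph{Step 1: complex admittances.} Use the buses $0,1,\dots,n$ and two hubs labeled $+$ and $-$. Join each bus $i\in\{0,\dots,n\}$ to both hubs. All sums below run over $i=0,\dots,n$.

Put $\varpi=\delta V^\top\delta I>0$ and $\delta I_0=0$. Choose $S_i^+>0$ with $S_i^++\delta I_i>0$, and then choose the real number $\delta V_0$ so that $\sum_iS_i^+\delta V_i=-\varpi/2$. For $\epsilon\ge0$, let $S_i^-=S_i^++\delta I_i-3\epsilon\,\delta V_i$. Give the line from bus $i$ to hub $\pm$ the admittance
\[
Y_i^\pm=\epsilon-\jj S_i^\pm,
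\]
and give the buses and hubs the shunt admittances
\[
Y_i^{\rm sh}=\epsilon+\jj(S_i^++S_i^-),\qquad Y_\pm^{\rm sh}=-\sum_iY_i^\pm(1\pm\jj\,\delta V_i).
\]
Assign the complex voltage $\delta V_i$ to bus $i$ and $\pm\jj$ to hub $\pm$. The current leaving bus $i$ is
\[
Y_i^+(\delta V_i-\jj)+Y_i^-(\delta V_i+\jj)+Y_i^{\rm sh}\delta V_i=3\epsilon\,\delta V_i+S_i^--S_i^+=\delta I_i .
\]
The current leaving hub $\pm$ is $\pm\jj Y_\pm^{\rm sh}+\sum_iY_i^\pm(\pm\jj-\delta V_i)=0$.

At $\epsilon=0$ we have $S_i^\pm>0$ and $Y_\pm^{\rm sh}=\varpi/2+\jj\sum_iS_i^\pm$. We can therefore fix a small $\epsilon>0$ for which all shunt admittances and all line impedances $1/Y_i^\pm$ have positive real and imaginary parts.

\emph{Step 2: physical parameters.} Let $s_0=\mu+\jj$ with $\mu>0$. Any complex number $\omega$ can be written as $(\operatorname{Re}\omega-\mu\operatorname{Im}\omega)+s_0\operatorname{Im}\omega$. For small $\mu$, the line impedances thus take the form $R_j^\cE+s_0L_j^\cE$, and the shunt admittances take the form $G_k+s_0C_k$, with all coefficients positive.

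Give the three additional buses any real DC voltages. Determine the DC line currents by Ohm's law, and determine $d$ by Kirchhoff's current law. The operating point is then a closed-loop equilibrium. It remains one when $Q=\diag(L^\cE,C)$ is replaced by $Q/\nu$, for any $\nu>0$.

\emph{Step 3: an unstable eigenvalue.} In the coordinates $(\chi,I^\cE,V)$, the Jacobian is $\diag(\mathbb I,\nu Q^{-1})\mathcal A$, where $\mathcal A$ does not depend on $\nu$. The number $\nu s$ is an eigenvalue exactly when
\[
\psi_\nu(s)=\det\big(\diag(\nu s\,\mathbb I,\ sQ)-\mathcal A\big)=0 .
\]
At $\nu=0$ and $s=s_0$, this matrix has a nonzero kernel vector, formed by $\delta\chi$ and the complex line currents and voltages of Step 1. So $\psi_0(s_0)=0$.

If $\mathcal A$ is singular, we are done. Otherwise $\psi_0(0)\ne0$, so the polynomial $\psi_0$ is not identically zero. Since $\psi_\nu\to\psi_0$ locally uniformly, Hurwitz's theorem gives a zero of $\psi_\nu$ with positive real part for all small $\nu>0$.
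\end{proof}

\begin{Theorem}[Error Floor]\label{th:floor}
Let $\mathfrak C$ be the set of controllers \eqref{general} for which $F$ and $U$ are $C^1$, $U$ takes values in $\cU$, and every microgrid in $\mathfrak M$ has exactly one closed-loop equilibrium, which is locally exponentially stable. In particular, $\mathfrak C$ contains every such $C^1$ controller that is universally G.E.S. on $\mathfrak M$.
\begin{enumerate}
\item[(i)] For a controller in $\mathfrak C$, the differences between any two operating points satisfy
\begin{equation}\label{mono}
(\Delta V^\cG)^\top\Delta I\le0 .
\end{equation}
\item[(ii)] Suppose that $n\ge3$, or that $n=2$ and $c_1\ne c_2$. There are a number $E_0>0$ and two microgrids in $\mathfrak M$, differing only in $d$, on both of which exact sharing is strictly feasible, such that every controller in $\mathfrak C$ has steady-state error $E>E_0$ on at least one of them.
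\end{enumerate}
\end{Theorem}

\begin{proof}
(i) At an exponentially stable equilibrium of a $C^1$ system, the Jacobian is Hurwitz. By Lemma~\ref{lem:dest}, every variation therefore satisfies $\delta V^\top\delta I\le0$.

To integrate this inequality we use Minty's change of variables \cite{Minty}. Fix a network in $\mathfrak M$ with exactly $n$ buses. Its steady states obey $I=Y_0V+d$, with $Y_0$ symmetric positive definite. By uniqueness and the implicit function theorem, the closed-loop equilibrium is a $C^1$ function of $d\in\R^n$. Every operating point occurs in this family, namely for $d=I-Y_0V^\cG$.

Join the values of $d$ of two operating points by a straight segment. The derivative of the equilibrium along it is a variation. In the norm $|y|_0=(y^\top Y_0^{-1}y)^{1/2}$,
\[
|\delta I+Y_0\delta V|_0^2-|\delta I-Y_0\delta V|_0^2=4\,\delta V^\top\delta I\le0 .
\]
Here $\delta I-Y_0\delta V$ is the constant velocity of $d$ along the segment. Integration gives
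\[
|\Delta I+Y_0\Delta V|_0\le|\Delta d|_0=|\Delta I-Y_0\Delta V|_0 ,
\]
which is \eqref{mono}.

(ii) Number the DGs so that $c_1$ is the smallest rating. The hypothesis gives $\one^\top c>2c_1$. Take any connected network with $n$ buses, initially with all $G_k=0$. For small $\epsilon>0$, define
\begin{align*}
u^a&=(V_{\max}-\epsilon,\ V_{\min}+\epsilon,\dots,V_{\min}+\epsilon), & I^a&=\tfrac12c,\\
u^b&=(V_{\min}+\epsilon,\ V_{\max}-\epsilon,\dots,V_{\max}-\epsilon), & I^b&=(\tfrac12+\epsilon)c .
\end{align*}
Choose loads $d^a$ and $d^b$ for which these are steady states, with bus voltages $V^a=u^a-R^\cG I^a$ and $V^b=u^b-R^\cG I^b$. On $\cU\times\cU$, define the continuous function
\[
\Psi(u,u')=\big(\bar V(u',d^b)-\bar V(u,d^a)\big)^\top\big(\bar I(u',d^b)-\bar I(u,d^a)\big).
\]

The total current is fixed by the load. Exact sharing under $d^a$ therefore forces $I=I^a$ and $u=u^a+t\one$, and containment forces $|t|\le\epsilon$. The same holds under $d^b$. At every pair of exactly sharing inputs,
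\[
\Psi=\epsilon\big[(V_{\max}-V_{\min})(\one^\top c-2c_1)+O(\epsilon)\big].
\]
Fix $\epsilon$ so that this is positive. By compactness, there is $E_0>0$ such that $\Psi$ has a positive lower bound on the pairs for which both errors are at most $2E_0$.

To enter $\mathfrak M$, replace the load $d_k^a$ by $d_k^a+G_0(V_k-V_k^a)$ with $G_0>0$, and likewise for $b$. The interior points $u^a$ and $u^b$ still give exact sharing. As $G_0\to0$, the steady-state maps converge uniformly on $\cU$. For small $G_0$, we thus have $\Psi>0$ whenever both errors are at most $E_0$. By \eqref{mono}, the two equilibria of a controller in $\mathfrak C$ cannot form such a pair.
\end{proof}

Inequality \eqref{mono} says that every controller in $\mathfrak C$ has a droop-like steady-state characteristic, however much communication it uses. The controller of Theorem~\ref{th:main} lies outside $\mathfrak C$: it is only Lipschitz, and it has a continuum of equilibria indexed by the time constants. The next result shows that its self-tuning cannot be dropped.

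\begin{Corollary}[Fixed Time Constants Do Not Suffice]\label{cor:frozen}
Let $n\ge3$, and use \eqref{inneru} with any fixed $\tau_i>0$ together with outer loop A, restricted to a level set of $\one^\top\tau_d\zeta$. For every choice of parameters, there is a microgrid in $\mathfrak M$ whose only closed-loop equilibrium is unstable.
\end{Corollary}

\begin{proof}
Take an operating point with $u_1=V_{\max}$, $u_2=V_{\min}$ and $e_1=-e_2>0$, at which all other DGs have interior voltages and zero error. The dynamics are affine near it. Changing $I$ by $c$, $\lambda$ by $\one$ and $u_3$ by $t$, with $\delta V=\delta u-R^\cG c$, is a variation. It satisfies $\delta V^\top\delta I=tc_3-c^\top R^\cG c$, which is positive for large $t$.

Apply Lemma~\ref{lem:dest}. On the resulting microgrid, every closed-loop equilibrium has a balanced $u$ and is determined by it. The given equilibrium has positive error, so it is the only one by Theorem~\ref{th:opt}. An isolated equilibrium of a locally affine system has a nonsingular Jacobian. Hence an eigenvalue has positive real part.
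\end{proof}

\subsection{Practical Guidelines}
\begin{Remark}[Choice of Parameters]
Since Theorem~\ref{th:main} places no condition on $K_i$, $\eta_i$ or $\tau_i^0$, they can be chosen for performance on a nominal network. If a bound on $\theta$ is available, part (iii) allows fixed time constants and gives exponential convergence without leakage. For continuous operation, Theorem~\ref{th:vary} allows any small forgetting rate $\sigma>0$. In contrast, the leakage in \cite{Fast} must exceed a positive threshold.
\end{Remark}

\begin{Remark}[Plug-and-Play Operation]
With outer loop A, Theorem~\ref{th:main} applies after the last of finitely many changes of loads, lines, DGs or links, provided both graphs are then connected. No retuning is needed, and the time constants may be reset at these events. With outer loop B, a permanent change of the communication graph requires updating the outgoing weights and restarting the counters.
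\end{Remark}

\section{Case Studies}\label{sec:case}
The following examples are exact calculations. We take two DGs from the test system of \cite{Fast}, with ratings $c=(4,12)$\,A and resistances $(0.06,\,0.075)\,\Omega$. The band is $48\,\mathrm V\pm5\%$, so its width is $4.8$\,V. The two buses are joined by a $2.5\,\Omega$ line and carry constant-current loads. Inductances and capacitances are arbitrary.

\subsection{Case Study 1: Feasible Loads and the Error Floor}
Consider the following two load conditions.
\begin{center}
\begin{tabular}{cccc}
\hline
Condition & Loads $d$ [A] & Exact shares [A] & Required $u_1-u_2$ [V]\\
\hline
$a$ & $(0,\ 8)$ & $(2,\ 6)$ & $4.67$\\
$b$ & $(5.6,\ 10.4)$ & $(4,\ 12)$ & $-4.66$\\
\hline
\end{tabular}
\end{center}
Both are strictly feasible, so the controller of Theorem~\ref{th:main} converges to exact sharing in both.

Now take any two steady states with inputs in $\cU$, one for each condition, and put $\delta=I_1^b-I_1^a$. Then $\Delta I_2=8-\delta$, $\Delta(V_2-V_1)=2.5(5.6-\delta)$, and $\Delta V_1\ge-4.8-0.06\,\delta$. Hence
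\[
\Delta V^\top\Delta I=8\,\Delta V_1+\Delta(V_2-V_1)\,\Delta I_2\ \ge\ 2.5(5.6-\delta)(8-\delta)-8(4.8+0.06\,\delta).
\]
The right side is decreasing for $\delta\le2.6$ and equals $0.852$ at $\delta=2.6$. So \eqref{mono} forces $\delta>2.6$, which implies $I_1^a<1.8$\,A or $I_1^b>4.4$\,A.

Because of the strict margin, the same relative error bound holds after adding small conductances as in the proof of Theorem~\ref{th:floor}. Every controller in $\mathfrak C$ therefore leaves DG 1 more than $10\%$ away from its share in one of the two conditions. This is twice the tolerance used for practical sharing in \cite{Fast}.

\subsection{Case Study 2: An Infeasible Load}
For $d=(0,16)$\,A, exact sharing would need $u_1-u_2=9.34$\,V, which exceeds the band. At $u=(50.4,\,45.6)$\,V we find $I_1=6/2.635\approx2.28$\,A, so $\bar e_1>0>\bar e_2$. This point is balanced. By Theorem~\ref{th:opt} it is the unique optimum, with $E^*\approx3.45$\,A. By Theorem~\ref{th:main}, the same controller converges to it without retuning or a feasibility test.

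\section{Conclusion and Future Work}\label{sec:conc}
For connected RLC microgrids with constant, nondecreasing loads of bounded slope, one distributed controller contains the converter voltages and converges to the least total sharing error that the limits allow. It needs no network data, permanent leakage or imposed time-scale separation, and it tolerates any bounded age of information when running sums are used. For ZI-loads, it meets the objectives \eqref{obj} whenever any input can. Conversely, for smooth finite-dimensional controllers using terminal measurements, a G.E.S. guarantee on all of $\mathfrak M$ forces a sharing error at some strictly feasible load, except possibly for two equally rated DGs.

The results have three main limitations. First, Theorem~\ref{th:main} proves global convergence, and an exponential rate only under the condition in part (iii); individual equilibria with small time constants can be unstable. Second, the constants and the limiting time constants depend on the network and the initial state, so no size-independent settling time is claimed. Third, loads with negative incremental conductance, such as dominant constant-power loads, are excluded because they can destroy the sign pattern \eqref{Mprop}. Treating such loads, and constraining the bus voltages as well as the converter voltages, are natural next problems.

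\end{document}
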